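# Optimal Entry Restriction in Large Contests with Capped Prizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer observes the abilities of $n$ contestants. She may exclude anyone, send private messages and conceal the prize structure, but she must award prizes by rank of effort. We assume linear costs, bounded i.i.d. abilities, and at most $\beta n$ prizes, each worth at most one. We determine the largest total effort over all policies and equilibria up to $O(\sqrt n)$, by an explicit one-variable formula, and construct a policy that attains it. In symmetric equilibrium, admitting a fixed number of the ablest contestants gains nothing to first order. A secret, uniformly distributed cutoff always gains, by a factor of at most $2$. For regular distributions it is asymptotically optimal among lotteries over merit-based shortlists. The largest possible gain from arbitrary policies is a factor $\ln\ln H+O(1)$, where $H$ is the ratio of the highest to the lowest possible ability.

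## 1 Introduction

Organizers of large competitions often know a good deal about the entrants before any effort is spent. A research council has track records when it invites full proposals, and a university has transcripts when it calls candidates to a scholarship examination. In both cases there are many awards, nobody can take more than one, and the awards must go to the best performers. The organizer can use her knowledge only indirectly, by deciding who takes part and what they are told. How much effort can she obtain in this way, and how?

Liu, Li, Li, Qi and Yu [9] pose this question for a rank-order contest that admits the $m$ ablest of $n$ contestants. They recommend a *complete simple contest*, which gives equal prizes to everyone but the last, with $m$ proportional to $n$. They report that it multiplies total effort by $\Theta(n)$. This rate cannot hold, because the underlying effort function need not be an equilibrium (Remark 1). In a sequel [10] they make the cutoff public and find that total effort does not depend on the shortlist size.

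Two questions therefore remain. Can entry restriction have a first-order effect on total effort in a large contest? And what is the best policy when the designer is not confined to admitting the top $m$?

With linear costs, bounded abilities and a freely divisible budget, one large prize already extracts almost all the surplus. We therefore cap the size of a prize and let the number of prizes grow with $n$, as in the examples above. For this setting we answer both questions.

### 1.1 Main Results

**Model.** Abilities are i.i.d. from a continuous distribution $F$ supported on a bounded interval with upper end $\bar x$. Effort $e$ costs $e/x$ at ability $x$. There are at most $\beta n$ nonzero prizes, each worth at most $1$. The designer commits to a *policy*, which randomly maps the ability profile to a shortlist, a rank-order prize vector and private messages. Contestants learn the shortlist and the prizes only if the policy tells them. As usual in information design, the designer may select the equilibrium.

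Let $a=F^{-1}(1-\beta)$, $G(p)=\min\{\beta,1-F(p)\}$ and $R(p)=pG(p)$. The results fall into three groups.

#### 1.1.1 Equilibrium under a secret cutoff

Suppose the designer draws a secret cutoff uniformly from $[0,c]$, where $c\ge a$, and admits everyone above both the cutoff and $a$. She rewards all but the last, as far as the prizes allow.

**Theorem 1 (Sketch).** *This contest has an explicit increasing equilibrium. As $n\to\infty$, an admitted contestant of ability $x$ exerts $\min\{x,c\}$, and effort per registered contestant tends to $A(c)=\frac2c\int_0^cR(p)\,dp$.*

#### 1.1.2 Optimal contest design

Our main result solves the unrestricted problem, with no regularity condition on $F$. Let $z_\lambda(p)$ solve $\int_{\max\{p,a\}}^{z}t\,dF(t)=\lambda$, and set $z_\lambda(p)=\bar x$ if there is no solution.

**Theorem 2 (Sketch).** *The largest total effort over all policies and equilibria is $nL+O(\sqrt n)$, where*
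$$L=\min_{\lambda\ge0}\Big\{\lambda+\int_0^{\bar x}G(z_\lambda(p))\,dp\Big\}.$$
*An explicit policy with equal prizes attains this value, up to $O(\sqrt n)$, in an exact equilibrium.*

That policy uses private messages. A simpler option is a *merit lottery*, which draws a cutoff, a capacity and prizes independently of abilities, admits the ablest, and says nothing.

**Theorem 3 (Sketch).** *If $R$ is single-peaked, and in particular if $F$ is regular, the best uniform secret cutoff is asymptotically optimal among all merit lotteries and all their equilibria.*

The complete simple contest of [9] is thus the right format in this class, provided that its size is random and hidden.

#### 1.1.3 Comparison with the contest without a shortlist

**Theorems 4 and 5 (Sketch).** *As $n\to\infty$, total effort compares as follows with the best contest without a shortlist.*

1. *The best fixed top-$m$ shortlist gives a factor of $1$ in symmetric equilibrium.*
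2. *The best merit lottery gives a factor above $1$ and at most $2$. The bound $2$ is tight.*
3. *The best policy strictly beats every uniform secret cutoff. Its largest factor over all $\beta$ and all distributions on $[1,H]$ is $\ln\ln H+O(1)$.*

### 1.2 Related Literature

Prize design in rank-order contests with private abilities goes back to Moldovanu and Sela [14]. Olszewski and Siegel [16] treat large contests, and Elkind, Ghosh and Goldberg [5] consider both capped prizes and a fixed budget. In these papers the designer does not observe abilities.

The closest works concern shortlists. Sun, Sun, Yan and Jin [17] introduced top-$m$ admission, and [9, 10] optimize its size together with the prizes. Sun, Sun, Yan and Wu [18] show that a monotone equilibrium requires an increasing "inflated type", which is ability divided by admission probability. This echoes the condition of Krishna and Morgan [7]. Under it, they find that admitting two bidders maximizes all-pay revenue. We use their inflated type, and the first-order condition of [9, 18], in Theorem 1. These papers do not optimize over general admission rules, and their analyses rest on monotone equilibria. Our upper bounds do not assume monotonicity.

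Private disclosure in contests has been studied with binary actions [13] and with two players and binary types [8]. McAfee and McMillan [12] study concealing the number of bidders. Our gains come from making beliefs depend on abilities, which is the force behind Crémer and McLean [4], although no side bets are available here.

Three further ideas have antecedents. Baye, Kovenock and de Vries [1] showed that exclusion can raise effort. Ely and Szydlowski [6] motivate a single agent by disclosing information about an exogenous threshold. Posteriors that make an agent indifferent over a range of actions, and bounds derived from a small family of deviations, appear in Bergemann, Brooks and Morris [2, 3]. In our problem the designer also chooses the law of the threshold, and it has to be generated by the contestants' own efforts.

## 2 Model and Preliminaries

The abilities $x_1,\dots,x_n$ are i.i.d. from a continuous distribution function $F$ that increases strictly from $0$ to $1$ on $[\underline x,\bar x]$, where $0\le\underline x<\bar x<\infty$. We write $X$ for a generic draw. Fix $\beta\in(0,1]$ and let $K=\lfloor\beta n\rfloor$. We assume $n\ge2$ and $K\ge1$. Constants in asymptotic notation may depend on $F$ and $\beta$.

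A prize vector for a shortlist $S$ satisfies $1\ge V_1\ge V_2\ge\dots\ge0$, with $V_l=0$ for $l>\min\{K,|S|\}$. The timing is as follows.

1. The designer commits to a policy.
2. She observes the abilities. The policy draws a shortlist, a prize vector and a message for each admitted contestant.
3. Each admitted contestant chooses an effort $e_i\ge0$, knowing only her ability, her admission and her message.
4. Prizes are awarded by rank of effort, with ties broken uniformly at random.

A contestant who receives the prize $v_i$ has utility $v_i-e_i/x_i$. Excluded contestants have $e_i=v_i=0$. *Equilibrium* means Bayesian Nash equilibrium, possibly mixed or asymmetric. Total effort is $\mathrm{TE}=\mathbb E\sum_ie_i$, and $\mathrm{OPT}_n$ is its supremum over policies and equilibria.

**Definition 1 (Merit Lottery).** A *merit lottery* draws, independently of abilities, a cutoff $\theta$, a capacity $m\ge1$, and a prize vector for each possible shortlist size. It admits those of the $m$ ablest contestants whose ability is at least $\theta$, and it sends no messages. A *fixed shortlist* has $\theta=0$ and deterministic $m$ and prizes, as in [9]. An *open contest* is a fixed shortlist with $m=n$.

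We use the notation
$$a=F^{-1}(1-\beta),\qquad G(p)=\Pr(X\ge\max\{p,a\}),\qquad M(x)=\mathbb E[X;\,a\le X\le x],$$
$$R(p)=pG(p),\qquad R^*=\max_pR(p),\qquad A(c)=\frac2c\int_0^cR(p)\,dp,\qquad A^*=\max_{c>0}A(c).$$
Here $a=\underline x$ if $\beta=1$. The function $A$ increases below $a$ and decreases above $\bar x$, so its maximum lies in $[a,\bar x]$.

Call contestant $i$ *strong* if $x_i\ge a$ and *weak* otherwise. The number $N$ of strong contestants satisfies $\mathbb E|N-K|=O(\sqrt n)$. Let $\Delta_n$ be the sup-distance between $F$ and the empirical distribution function of the abilities. The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that $\Pr(\Delta_n>u)\le2e^{-2nu^2}$, so $\mathbb E\Delta_n=O(n^{-1/2})$.

Zero effort guarantees nonnegative utility. Hence every equilibrium satisfies
$$e_i\le x_i\ \text{ almost surely},\qquad \mathbb E[e_i\mid i\text{'s information}]\le x_i\,\mathbb E[v_i\mid i\text{'s information}].\tag{1}$$

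**Remark 1 (Why prizes are capped).** With a total budget $B$, linear costs and no cap, the second inequality in (1) gives $\mathrm{TE}\le\bar xB$. The open winner-take-all contest yields $B$ times the expected second-highest ability, which tends to $\bar xB$. The ratios $\Theta(\log n)$ and $\Theta(n)$ stated in [9] are therefore impossible for bounded abilities.

The effort function in [9] is derived from a first-order condition alone. For uniform abilities on $[0,1]$, $m=2$ and $B=1$, it assigns the top type the effort $\int_0^1\frac{(n-1)t}{t+(n-1)(1-t)}\,dt$. This diverges with $n$, while the prize is worth $1$. We use no theorem of [9].

## 3 Contestant Equilibrium

This section concerns merit lotteries. All proofs are in the appendices.

### 3.1 Posterior Beliefs

Fix a contestant $i$ and the strategies of the others. Let $\tau$ be the larger of $\theta$ and the $m$-th highest ability among the others, with $\tau=\theta$ if $m=n$. Up to null events, $i$ is admitted exactly when $x_i\ge\tau$. Her rivals are then those of the $m-1$ ablest others who clear $\theta$.

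Let $Y_i(e)$ be her prize against these rivals at effort $e$, averaged over tie-breaking. The pair $(\tau,Y_i)$ is independent of her ability and her own randomization. Put
$$J(x)=\Pr(\tau\le x),\qquad \Pi(x,e)=\mathbb E[\mathbf 1\{\tau\le x\}Y_i(e)],\qquad \psi(x)=J(x)/x .$$
If $J(x)>0$, the best responses of type $x$ are the maximizers of $\Pi(x,e)-\psi(x)e$. We have $0\le\Pi(x,e)\le J(x)$. Since $Y_i$ is nondecreasing, both $\Pi(x,e)$ and the increments $\Pi(x,e)-\Pi(x,e')$, for $e>e'$, are nondecreasing in $x$.

Call a family of triples $(x,s,b)$, with $s\ge0$ and $b>0$, *supported* if each triple satisfies
$$\Pi(x,b)\ge sb\qquad\text{and}\qquad\Pi(x,b)-\Pi(x,b')\ge s(b-b')$$
for every $b'<b$ that occurs as a third coordinate in the family. Triples $(x,\psi(x),b)$ with $b$ a best response of $x$ always satisfy these inequalities. The *envelope* of the family is $\varphi(p)=\sup\{s:b\ge p\}$, with $\sup\emptyset=0$.

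**Lemma 1 (Incentives Are Limited).** *If all abilities in a supported family are at most $x^*$, then $\int_0^\infty\varphi(p)\,dp\le J(x^*)$.*

This lemma lets us bound effort without solving for an equilibrium.

### 3.2 Equilibrium Efforts

For $c\in[a,\bar x]$ with $c>0$, the *uniform secret cutoff* $\mathcal C(c)$ draws $\theta$ uniformly from $[0,c]$ and admits everyone of ability at least $\max\{\theta,a\}$. If the shortlist $S$ is nonempty, it awards $\min\{K,|S|-1\}$ unit prizes.

For $x\in[a,\bar x]$, let $E(x)$ be the event that, among $n-1$ other contestants, at least one has ability in $[\max\{\theta,a\},x)$ and fewer than $K$ have ability above $x$. Let $Q_n(x)=\Pr(E(x))$.

**Theorem 1 (Equilibrium under a Secret Cutoff).** *The function*
$$b_n(x)=\int_a^x\max\{c,t\}\,dQ_n(t)$$
*is a symmetric equilibrium of $\mathcal C(c)$. As $n\to\infty$, $b_n(x)\to\min\{x,c\}$ for $x>a$, and $\mathrm{TE}/n\to A(c)$.*

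In the limit, an admitted contestant of ability $x<c$ believes that the cutoff is uniform on $[0,x]$. Reducing her effort then costs at least as much in winning probability as it saves, so she works until her rent is gone.

## 4 Optimal Contest Design

### 4.1 Arbitrary Policies

For $\lambda\ge0$ and $p\in[0,\bar x]$, define $z_\lambda(p)\in[a,\bar x]$ by
$$M(z_\lambda(p))=\min\{M(p)+\lambda,\ M(\bar x)\},\tag{2}$$
and let
$$D(\lambda)=\lambda+\int_0^{\bar x}G(z_\lambda(p))\,dp,\qquad L=\min_{\lambda\ge0}D(\lambda).$$

To interpret $L$, call the highest losing effort the *standard*, and suppose it has a decreasing density $h$. A contestant of ability $x$ supplies a marginal unit of effort only if it buys winning probability $1/x$. This suggests that she can be led to work beyond level $p<x$ with probability $\min\{1,xh(p)\}$. Effort per contestant would then be
$$W(h)=\mathbb E\Big[\mathbf 1\{X\ge a\}\int_0^X\min\{1,Xh(p)\}\,dp\Big].$$

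**Lemma 2 (The Optimal Standard).** *We have $L=\max_hW(h)$, where $h$ ranges over probability densities on $[0,\infty)$. The maximizer is unique almost everywhere and equals*
$$h^*(p)=\frac{\mathbf 1\{p\le\bar p\}}{z_{\lambda^*}(p)}.$$
*Here $\bar p\in(a,\bar x)$ is the first point at which $z_{\lambda^*}$ reaches $\bar x$, and $\lambda^*$ is the unique value for which $h^*$ integrates to one.*

**Theorem 2 (Optimal Policy for Total Effort).** *For every $F$ and $\beta$ as in Section 2,*
$$\mathrm{OPT}_n=nL+O(\sqrt n).$$
*Total effort $nL-O(\sqrt n)$ is attained in a pure equilibrium of a policy whose nonzero prizes all equal $1$.*

The upper bound uses one deviation for each ability: ignore the message and exert a fixed effort $d(x)$.

The construction must produce the standard without imposing a minimum effort. A single *pacemaker* exerts the standard and loses. She is hidden among about $\sqrt n$ able contestants who receive similar instructions and win, which makes it optimal for her to comply.

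The proof also covers a divisible budget that has to be met in expectation. For $\gamma\in[0,\bar x)$, replace $a$ by $\max\{a,\gamma\}$ in $G$, $M$ and the range of $z_\lambda$. Also replace $M(p)$ by $M(p)+\gamma G(p)$ in (2). Call the resulting minimum $L_\gamma$, and put $L_{\bar x}=0$.

**Proposition 1 (Costly Prizes and Expected Budgets).** *For fixed $\gamma\in[0,\bar x)$, the supremum of $\mathbb E\sum_i(e_i-\gamma v_i)$ over policies and equilibria is $nL_\gamma+O(\sqrt n)$. Under the additional constraint $\mathbb E\sum_iv_i\le\alpha n$, with $\alpha>0$ fixed, the largest total effort is*
$$n\min_{0\le\gamma\le\bar x}\{\gamma\alpha+L_\gamma\}+o(n).$$

### 4.2 Merit Lotteries

We call $R$ *single-peaked* if it is first nondecreasing and then nonincreasing. This holds for every $\beta$ when $F$ is regular in the sense of Myerson [15], because $R$ is then the minimum of the quasiconcave functions $\beta p$ and $p(1-F(p))$.

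**Theorem 3 (Optimal Merit Lottery).** *Every equilibrium of every merit lottery satisfies $\mathrm{TE}\le2nR^*+O(\sqrt n)$. If $R$ is single-peaked, it satisfies*
$$\mathrm{TE}\le nA^*+O(\sqrt n).$$
*In that case $\mathcal C(c)$, with $c$ maximizing $A$, is asymptotically optimal among merit lotteries.*

## 5 Shortlist vs. No Shortlist

We first identify the benchmark and two kinds of policy that cannot improve on it to first order.

**Theorem 4 (Policies without a First-Order Gain).**

1. *The supremum of total effort over fixed shortlists and their symmetric equilibria is $nR^*+o(n)$. The equilibria may be mixed or non-monotone. Open contests already attain this value.*
2. *Suppose a policy awards only unit prizes and tells all admitted contestants how many there are. Then every equilibrium has $\mathrm{TE}\le nR^*+o(n)$, whatever the admission rule and the other messages.*

The limiting gains of the best uniform secret cutoff and of the best policy are therefore $A^*/R^*$ and $L/R^*$.

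**Theorem 5 (The Value of Entry Restriction).** *For every $F$ and $\beta$ as in Section 2,*
$$R^*<A^*<L<M(\bar x)\qquad\text{and}\qquad A^*\le2R^*.$$
*If $\underline x>0$ and $H=\bar x/\underline x$, then*
$$L/R^*\le2+\ln(1+\ln H).$$
*For $\beta=1$ and $F(x)=\frac{1-1/x}{1-1/H}$ on $[1,H]$, we have $A^*/R^*\to2$ and $L/R^*\ge\ln\ln H-o(1)$ as $H\to\infty$.*

The quantity $M(\bar x)$ is the limiting effort per contestant that the designer could extract by setting a personal target for everyone. For the last distribution it is about $R^*\ln H$. The obligation to reward by rank thus reduces the gain from knowing abilities from $\ln H$ to $\ln\ln H$.

## 6 Towards Practical Applications

**Finding the cutoff.** Since $A'(c)=(2R(c)-A(c))/c$, an optimal $c$ is a point where $R(c)$ equals the average of $R$ over $[0,c]$. The organizer publishes $c$ and withholds the realized cutoff and the shortlist size.

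**Example 1 (Uniform Abilities).** Let $F(x)=x$ on $[0,1]$ and $\beta=1$. Then $R^*=1/4$ and $A(c)=c-2c^2/3$, which is maximized at $c=3/4$.

For the optimal policy, $z_\lambda(p)=\sqrt{p^2+2\lambda}$ up to $\bar p=\sqrt{1-2\lambda}$. The condition $\int h^*=1$ gives $\sqrt{2\lambda^*}=1/\cosh1$ and $\bar p=\tanh1$. Hence $L=\frac12\tanh1$.

| Design | Limit of $\mathrm{TE}/n$ |
|---|---|
| Best open contest or fixed shortlist | $0.250$ |
| Secret cutoff, uniform on $[0,3/4]$ | $0.375$ |
| Optimal policy | $\frac12\tanh1\approx0.381$ |
| Personal targets (not rank-order) | $0.500$ |

In this example the secret cutoff raises effort by half and reaches over $98\%$ of the optimum without any messages.

## 7 Conclusion and Future Works

For large contests with linear costs and capped prizes, we have found the most effort that an informed designer can obtain while rewarding by rank. We have also found the best merit lottery when $R$ is single-peaked. Both designs rely on commitment and on hiding the number of prizes.

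Several questions remain open. Our results do not cover nonlinear costs, or a divisible budget that must hold in every realization. We do not know the optimum over arbitrary admission rules without messages. Finally, we do not know whether $L$ can be approached by a policy with a unique equilibrium.

## A Missing Proofs in Section 3

### Proof of Lemma 1

Consider a finite family first. Discard triples that do not affect the envelope, so that $0=b_0<b_1<\dots<b_k$ and $s_1>\dots>s_k$. Both $\Pi$ and its increments are nondecreasing in ability. Hence $s_1b_1\le\Pi(x^*,b_1)$, and for $l\ge2$,
$$s_l(b_l-b_{l-1})\le\Pi(x^*,b_l)-\Pi(x^*,b_{l-1}).$$
Summing gives $\int\varphi\le\Pi(x^*,b_k)\le J(x^*)$.

In general $\varphi$ is nonincreasing. Take a finite grid, and at each grid point choose triples that approach the supremum. The finite case then bounds every lower Riemann sum of $\varphi$ by $J(x^*)$. ∎

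### Proof of Theorem 1

The function $Q_n$ is continuous, and $Q_n(a)=0$. It is also strictly increasing. Indeed, for $x<x'$ we have $E(x)\subseteq E(x')$, and $E(x')\setminus E(x)$ occurs whenever $\theta<(x+x')/2$ and all other abilities lie in $((x+x')/2,x')$. Thus $b_n$ is continuous and strictly increasing from $0$. Efforts above $b_n(\bar x)$ are wasteful, so it suffices to consider deviations to $b_n(x')$.

A contestant of ability $x\ge a$ who exerts $b_n(x')$ is admitted and wins exactly on $\{\theta\le x\}\cap E(x')$. So $\Pi(x,b_n(x'))\le Q_n(x')$, with equality when $x'\le x$. Also $\psi(x)=1/\max\{c,x\}$. Therefore
$$\Pi(x,b_n(x'))-\psi(x)b_n(x')\le\int_a^{x'}\Big(1-\frac{\max\{c,t\}}{\max\{c,x\}}\Big)dQ_n(t),$$
with equality at $x'=x$. The integrand is nonnegative for $t\le x$ and nonpositive for $t\ge x$. Hence $x'=x$ is optimal.

For $x>a$ we have $1-F(x)<\beta$, so the law of large numbers gives $Q_n(x)\to\min\{1,x/c\}$. Integrating by parts,
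$$b_n(x)=\max\{c,x\}Q_n(x)-\int_c^{\max\{c,x\}}Q_n(t)\,dt\ \longrightarrow\ \min\{x,c\}.$$
By bounded convergence,
$$\mathrm{TE}/n\to\frac1c\,\mathbb E[\min\{X,c\}^2;X\ge a]=\frac2c\int_0^cpG(p)\,dp=A(c).\qquad∎$$

## B Missing Proofs in Section 4

We prove Lemma 2, Theorem 2 and Proposition 1 together, for a fixed $\gamma\in[0,\bar x)$. The first two are the case $\gamma=0$.

In these proofs $a=\max\{F^{-1}(1-\beta),\gamma\}$, and $G$, $M$, $N$ and the word "strong" refer to this $a$. Put $\tilde M=M+\gamma G$, so that $M(z_\lambda(p))=\min\{\tilde M(p)+\lambda,M(\bar x)\}$. Extend $W$ by
$$W(h)=\mathbb E\Big[\mathbf 1\{X\ge a\}\int_0^X\big(\min\{1,Xh(p)\}-\gamma h(p)\big)dp\Big].$$

The function $\tilde M$ is constant on $[0,a]$. On $[a,\bar x]$ we have $d\tilde M=(p-\gamma)\,dF$, so it increases strictly to $M(\bar x)$. Consequently $z_\lambda(p)$ is continuous and nondecreasing in both arguments, is constant for $p\in[0,a]$, and satisfies $z_\lambda(p)\ge p$.

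### Proof of Lemma 2

Fix $u\ge0$ and write $z=z_\lambda(p)$. Bound $\min\{1,Xu\}$ by $Xu$ for $X\le z$ and by $1$ for $X>z$. This gives
$$\mathbb E[\min\{1,Xu\};X\ge\max\{p,a\}]-\gamma uG(p)\le u\big(M(z)-\tilde M(p)\big)+G(z)\le\lambda u+G(z).\tag{3}$$
Taking $u=h(p)$ and integrating over $[0,\bar x]$ yields $W(h)\le D(\lambda)$ for all $h$ and $\lambda$.

Let $\Lambda=M(\bar x)-\tilde M(0)>0$. For $\lambda\in(0,\Lambda)$, let $p_\lambda\in(a,\bar x)$ solve $\tilde M(p_\lambda)+\lambda=M(\bar x)$, and put
$$I(\lambda)=\int_0^{p_\lambda}\frac{dp}{z_\lambda(p)}.$$
This function is continuous and strictly decreasing. As $\lambda\uparrow\Lambda$ it tends to $a/\bar x<1$. As $\lambda\downarrow0$ it tends to $\int_0^{\bar x}dp/z_0(p)$, which exceeds $1$ because $z_0(p)<\bar x$ for $p<\bar x$. So $I(\lambda^*)=1$ for exactly one $\lambda^*$. Set $\bar p=p_{\lambda^*}$.

With $\lambda=\lambda^*$ and $u=h^*(p)$, both inequalities in (3) are equalities for every $p$. Hence $W(h^*)=D(\lambda^*)=L_\gamma$.

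For $p<\bar p$ we have $\max\{p,a\}<z<\bar x$, so the first inequality in (3) is strict unless $u=1/z$. This proves uniqueness. ∎

### Proof of Theorem 2: upper bound

Fix a policy and an equilibrium. Write $\lambda=\lambda^*$ and $z=z_{\lambda^*}$.

**Step 1: the deviation.** For $x\ge a$ let $d(x)=\min\{p\ge0:z(p)\ge x\}$, and for $x<a$ let $d(x)=0$. Then $d(x)\le x$, and either $d(x)=0$ or $d(x)>a$. For $x\ge a$, we have $d(x)\le p$ if and only if $x\le z(p)$. Hence
$$\mathbb E\,d(X)=\int_0^{\bar x}G(z(p))\,dp.\tag{4}$$

For a realized outcome, define
$$y(p)=V_{1+\#\{j\in S:\,e_j>p\}},\qquad p\ge0.$$
This is the distribution function of a random measure $\nu$ on $[0,\infty)$ of mass at most $1$. By (1), an admitted contestant receives $v_i\le y(e_i)\le y(x_i)$. If she switched to any effort above $p$, she would receive at least $y(p)$.

Let $d_i=d(x_i)$. Put $y_i=y(d_i)$ if $d_i>0$, and $y_i=0$ otherwise. Deviating to efforts that decrease to $d_i$ is not profitable, so
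$$\mathbb E[\mathbf 1\{i\in S\}(x_iv_i-e_i)]\ge\mathbb E[\mathbf 1\{i\in S\}(x_iy_i-d_i)].$$
It follows that
$$\mathbb E\sum_i(e_i-\gamma v_i)\le\mathbb E\sum_iC_i,\qquad C_i=\mathbf 1\{i\in S\}\big(d_i-x_iy_i+(x_i-\gamma)v_i\big).$$

**Step 2: removing the shortlist.** Let $\kappa=(a-\gamma)y(a)\ge0$. For strong $i$ let
$$T_i=d_i-x_iy_i+(x_i-\gamma)y(x_i).$$
Then $T_i\ge\kappa$. This is clear if $d_i=0$. If $d_i>a$, then
$$T_i=d_i-\gamma y(d_i)+(x_i-\gamma)\big(y(x_i)-y(d_i)\big)\ge a-\gamma\ge\kappa.$$
There are four cases.

- A strong contestant with $v_i>0$ has $C_i\le T_i$.
- An admitted strong contestant with $v_i=0$ has $C_i=T_i-(x_i-\gamma)y(x_i)\le T_i-\kappa$.
- An excluded strong contestant has $C_i=0\le T_i-\kappa$.
- A weak contestant has $C_i=(x_i-\gamma)v_i\le\kappa\mathbf 1\{v_i>0\}$.

At most $K$ contestants have $v_i>0$. Therefore
$$\sum_iC_i\le\sum_{i\text{ strong}}T_i+(a-\gamma)(K-N)^+.$$
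The last term vanishes if $a=\gamma$. Otherwise $N$ is binomial with mean $\beta n$, and the term has expectation $O(\sqrt n)$.

**Step 3: removing the prizes.** Since $T_i=d_i+x_i(y(x_i)-y_i)-\gamma y(x_i)$, we have
$$\sum_{i\text{ strong}}T_i\le\sum_id_i+\int_{[0,\bar x]}Z(p)\,d\nu(p),$$
where
$$Z(p)=\sum_i\Big(x_i\mathbf 1\{\max\{p,a\}\le x_i\le z(p)\}-\gamma\mathbf 1\{x_i\ge\max\{p,a\}\}\Big).$$
The mean of $Z(p)$ is $n(M(z(p))-\tilde M(p))\le n\lambda$. Integration by parts shows that $Z(p)$ is within $3\bar xn\Delta_n$ of its mean, simultaneously for all $p$. Because $\nu$ has mass at most $1$, we get $\int Z\,d\nu\le n\lambda+3\bar xn\Delta_n$, however $\nu$ depends on the abilities.

Together with (4), this gives
$$\mathbb E\sum_i(e_i-\gamma v_i)\le nD(\lambda^*)+O(\sqrt n)=nL_\gamma+O(\sqrt n).\qquad∎$$

### Proof of Theorem 2: construction

Write $h=h^*$. It is nonincreasing, and $1/\bar x\le h\le h(0)<\infty$ on $[0,\bar p]$. Set
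$$r=\lceil\sqrt n\rceil,\qquad\varepsilon=\frac{\bar x}{r-1},\qquad\delta=\frac{\bar xh(0)}r,\qquad\hat x=\frac{\bar p+\bar x}2.$$
Take $n$ large, so that in particular $2\le r\le K$, $\varepsilon<\bar p$ and $\delta<1/2$.

**Step 1: the policy.** If fewer than $r$ contestants have ability at least $\hat x$, admit nobody. This event has exponentially small probability. Otherwise, call the $r$ ablest contestants *escorts*. Call the other strong contestants among the $K$ ablest *ordinary*. Everyone else is excluded.

With probability $\delta$, hold a *blank round*. Admit only the escorts, award nothing, and recommend to each an effort drawn uniformly from $(0,\varepsilon)$.

Otherwise proceed as follows.

1. Draw $\omega$ uniformly from $(0,\varepsilon)$. Form the grid $t_0=0$ and $t_j=\omega+(j-1)\varepsilon$ for $j\ge1$. Let $\ell_j=t_j-t_{j-1}$, and let $h_j$ be the average of $h$ on the cell $(t_{j-1},t_j)$. The sequence $h_j$ is nonincreasing.
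2. Draw a cell $j$ with probability $h_j\ell_j$. Draw the standard $p$ uniformly from this cell, and put $t=t_j$.
3. Admit all escorts. Recommend $p$ to one of them, the pacemaker, chosen uniformly at random. Recommend $t$ to the others. An escort is told only her recommended effort.
4. Independently given $(\omega,j)$, either exclude each ordinary contestant, or admit her, tell her $\omega$ and recommend a grid point. The probabilities are given in Step 2.
5. Award as many unit prizes as there are recommendations of at least $t$.

At most $K$ contestants are admitted, so the prize vector is feasible.

Call a contestant a *designated winner* if her recommendation is at least $t$, and a *designated loser* otherwise. Suppose all others comply. The highest losing effort is $p$ and the lowest winning effort is $t$. So a designated winner wins with any effort above $p$ and loses with any effort below $p$. A designated loser cannot win with an effort below $t$.

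We check that compliance is optimal conditional on the whole ability profile. It is then also optimal without that information.

**Step 2: ordinary contestants.** Fix an ability $x$ and condition on $\omega$. Define
$$\sigma_j=\min\{1,xh_j\}\mathbf 1\{t_j\le x\},\qquad s_k=\sigma_k-\sigma_{k+1}\ge0,$$
$$\rho_j=h_j\ell_j-\frac{\sigma_j\ell_j}x\ge0,\qquad\rho=\sum_j\rho_j.$$
Summation by parts gives $\sum_ks_kt_k=\sum_j\sigma_j\ell_j$. Hence
$$\sum_ks_k(1-t_k/x)=\sigma_1-1+\rho\le\rho,\tag{5}$$
and every term on the left is nonnegative.

Let the joint probability of cell $j$ and recommendation $t_k$ be
$$q(j,k)=s_k\Big[\frac{\ell_j}x\mathbf 1\{j\le k\}+\Big(1-\frac{t_k}x\Big)\frac{\rho_j}\rho\Big].$$
If $\rho=0$, omit the second term, whose coefficient vanishes by (5). We have $\sum_jq(j,k)=s_k$. By (5) we also have $\sum_kq(j,k)\le\sigma_j\ell_j/x+\rho_j=h_j\ell_j$. So $q$ is consistent with the law of the cell, and she is excluded with the remaining probability.

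Suppose she is told $t_k$. The first term of $q$ spreads $p$ over $(0,t_k)$ with density $s_k/x$, and she is a designated winner in all those cases. Lowering her effort to $e$ therefore loses at least $s_k(t_k-e)/x$ in expected prize. This is exactly the cost she saves. So no lower effort is profitable, and compliance gives nonnegative utility.

She is a designated loser only if $j>k$ and $\rho_j>0$. If also $t_j\le x$, then $\rho_j>0$ forces $xh_j>1$. But then $\sigma_1=\dots=\sigma_j=1$ and $s_k=0$, so $t_k$ is never recommended. Thus $t>x$ whenever she is a designated loser. Raising her effort can change her prize only if she exceeds $x$, which gives negative utility. Hence she complies.

By Jensen's inequality on each cell, her expected effort satisfies
$$\sum_j\sigma_j\ell_j\ge\int_0^x\min\{1,xh(p)\}\,dp-\varepsilon.$$
She wins only if $t\le x$, which has probability at most $\int_0^xh$.

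**Step 3: escorts.** Let $\bar h(t)$ be the average of $h$ over $((t-\varepsilon)^+,t)$. It is nonincreasing. After averaging over $\omega$, the pair $(p,t)$ has density $\bar h(t)/\varepsilon$ on $\{0<p<t<p+\varepsilon\}$.

Consider an escort of ability $x\in[\hat x,\bar x]$ who is told $b$. Necessarily $b\le\bar p+\varepsilon$. After multiplying all densities by $r\varepsilon$, the three possible situations have the following weights.

- She is a designated winner, with weight $w_1=(1-\delta)(r-1)\bar h(b)\min\{b,\varepsilon\}$. Then $p$ is uniform on $((b-\varepsilon)^+,b)$.
- She is the pacemaker, with weight $w_2\le(1-\delta)\varepsilon\bar h(b)$. This weight is spread over $t\in(b,b+\varepsilon)$ with density at most $(1-\delta)\bar h(b)$.
- The round is blank, with weight $w_3=\bar xh(0)\mathbf 1\{b<\varepsilon\}$.

Let $w=w_1+w_2+w_3$.

Raising effort by $u$ gains at most $(1-\delta)\bar h(b)u$ and costs $wu/x$. If $b\ge\varepsilon$, then $w\ge w_1=(1-\delta)\bar x\bar h(b)$. If $b<\varepsilon$, then $w\ge w_3\ge\bar x\bar h(b)$. In neither case is the deviation profitable.

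Lowering effort by $u\le b$ loses at least $w_1u/b$ and saves $wu/x$. So it suffices to show $xw_1\ge bw$.

- If $b\ge\varepsilon$, then $w\le w_1r/(r-1)$. For large $n$ we have $(\bar p+\varepsilon)r/(r-1)\le\hat x$, which gives the inequality.
- If $b<\varepsilon$, then $w_1/b\ge(r-1)/(2\bar x)$ and $w\le3\bar xh(0)$. The inequality again holds for large $n$.

Compliance is therefore an exact equilibrium.

**Step 4: the value.** When the contest is held, all but at most $r+(N-K)^+$ strong contestants are ordinary. This number has expectation $O(\sqrt n)$. The escorts' prizes cost at most $\gamma r$. Since $\varepsilon$ and $\delta$ are $O(n^{-1/2})$, Step 2 gives
$$\mathbb E\sum_i(e_i-\gamma v_i)\ge nW(h^*)-O(\sqrt n)=nL_\gamma-O(\sqrt n).\qquad∎$$

### Proof of Proposition 1

The first claim has just been proved. For the second, consider the attainable pairs of expected effort and expected prize per contestant. This set contains $(0,0)$. It is convex, because the designer can randomize publicly between policies.

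Since $\alpha>0$, Lagrangian duality shows that the constrained optimum per contestant is $\min_{\gamma\ge0}\{\gamma\alpha+g_n(\gamma)\}$, where $g_n(\gamma)=\frac1n\sup\mathbb E\sum_i(e_i-\gamma v_i)$. Each $g_n$ is $1$-Lipschitz, and by (1) it vanishes for $\gamma\ge\bar x$. Its pointwise convergence to $L_\gamma$ on $[0,\bar x]$ is therefore uniform, and the minima converge. ∎

### Proof of Theorem 3

From here on $a=F^{-1}(1-\beta)$ again. Fix a merit lottery and an equilibrium.

**Step 1: charging weak contestants to strong ones.** We claim that, in almost every outcome,
$$\sum_{j\text{ weak}}v_j\le\sum_{i\in S\text{ strong},\ e_i<a}\big(Y_i(a)-v_i\big)+(K-N)^+.\tag{6}$$
All terms on the right are nonnegative. Suppose some weak contestant wins a positive prize, and let $j$ be the one with the largest. Then all strong contestants are admitted. Each strong $i$ with $v_i=0$ has $e_i\le e_j\le x_j<a$, and so $Y_i(a)\ge v_j$. The number of weak winners is at most the number of such $i$ plus $K-N$. This proves (6).

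By (1), the expected effort of weak contestants is at most $a$ times their expected prizes. For a strong contestant $i$ of ability $x$ with best response $e$, define her *charge*, in the notation of Section 3.1, as
$$J(x)e+a\big(\Pi(x,a)-\Pi(x,e)\big)^+.$$
By (6), $\mathrm{TE}$ is at most the sum of the expected charges plus $O(\sqrt n)$. We now fix $i$ and bound her expected charge.

**Step 2: a supported family.** For each positive $x\in[a,\bar x]$ with $J(x)>0$, take the following triples:

- (i) $(x,\psi(x),b)$ for every best response $b>a$;
- (ii) $(x,\min\{\psi(x),\Pi(x,a)/a\},a)$, if $a>0$.

This family is supported, since no third coordinate is smaller than $a$. Every triple has $s\le1/x$.

If $e>a$, the charge equals $xsb$ for a triple of kind (i). If $e\le a$, optimality gives $\Pi(x,e)-\psi(x)e\ge\max\{0,\Pi(x,a)-\psi(x)a\}$. The charge is then at most
$$x\big[\Pi(x,a)-\Pi(x,e)+\psi(x)e\big]\le x\min\{\Pi(x,a),\psi(x)a\}.$$
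This equals $xsb$ for the triple of kind (ii), or $0$ if $a=0$.

Let $\varphi$ be the envelope and let $\Phi(p)=\int_0^p\varphi$. Lemma 1 gives $\Phi(\infty)\le1$.

**Step 3: a bound for each ability.** We show that every triple satisfies
$$xsb\le B(x):=\int_0^\infty\min\{1,x\varphi(p)\}\,\mathbf 1\{\Phi(p)\le x\varphi(p)\}\,dp.$$
On $(0,b]$ we have $\min\{1,x\varphi\}\ge xs$. So the claim holds whenever the indicator equals $1$ on all of $(0,b]$.

For kind (ii), $\varphi$ is constant on $(0,a]$, so $\Phi(p)=p\varphi(p)\le x\varphi(p)$ there. For kind (i), the indicator equals $1$ at every $p\le b$ with $\Phi(p)\le J(x)=xs$.

The remaining case is kind (i) with $\Phi(p_0)=J(x)$ for some $p_0<b$. Then
$$B(x)\ge\int_0^{p_0}\min\{1,x\varphi\}\,dp\ge x\Big[J(x)-\int_0^\infty(\varphi-1/x)^+dp\Big].$$
Triples with ability above $x$ have $s<1/x$. Hence the subfamily with abilities at most $x$ has envelope at least $s\mathbf 1\{p\le b\}+(\varphi-1/x)^+$. By Lemma 1, the bracket is at least $sb$, as required.

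**Step 4: integration.** On $\{\varphi>0\}$ substitute $j=\Phi(p)$ and put $\xi(j)=1/\varphi(p)$. Set $\xi=\infty$ on the rest of $(0,1)$, and $R(\infty)=0$. Then $\xi$ is nondecreasing, and
$$B(x)=\int_0^1\min\{x,\xi(j)\}\,\mathbf 1\{x\ge j\xi(j)\}\,dj.$$
For a finite value $\xi$,
$$\mathbb E[\min\{X,\xi\};X\ge\max\{a,j\xi\}]=R(j\xi)+\int_j^1R(w\xi)\frac{dw}w.$$
Integrate over $j$, and substitute $j=uw$ in the second term. This yields
$$\mathbb E[B(X);X\ge a]=\int_0^1R(w\xi(w))\,dw+\int_0^1\!\!\int_0^1R(w\xi(uw))\,dw\,du.\tag{7}$$
The right side is at most $2R^*$, which proves the first bound.

Now suppose $R$ is single-peaked, with peak $p^*$. We claim that every nondecreasing $\zeta:(0,1)\to(0,\infty]$ satisfies $\int_0^1R(w\zeta(w))\,dw\le A^*/2$. This is trivial if $\zeta\equiv\infty$.

Otherwise let $w_0=\sup\{w:w\zeta(w)\le p^*\}>0$ and $c=p^*/w_0$. Monotonicity gives $w\zeta(w)\le wc\le p^*$ for $w<w_0$, and $w\zeta(w)\ge wc\ge p^*$ for $w>w_0$. In both cases $R(w\zeta(w))\le R(wc)$. Since $\int_0^1R(wc)\,dw=A(c)/2$, the claim follows.

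Applying the claim to $\xi(\cdot)$ and to each $\xi(u\,\cdot)$ bounds (7) by $A^*$. Theorem 1 shows that this value is attained in the limit. ∎

## C Missing Proofs in Section 5

### Proof of Theorem 4

**Part 1, lower bound.** Let $p^*\ge a$ maximize $R$, and take the open contest with $k=\min\{\lfloor nG(p^*)\rfloor,n-1\}$ unit prizes. By revenue equivalence [15], its increasing equilibrium yields $k$ times the expected $(k+1)$-st highest ability. This is $nR^*+o(n)$.

**Part 1, upper bound.** Fix $\eta\in(0,1)$, a fixed shortlist and a symmetric equilibrium. Call type $x$ *safe* if $J(x)\ge1-\eta$. We bound the contributions of four groups to $\mathrm{TE}/n$, uniformly over the contest and the equilibrium.

*Types that are not safe.* The variable $U=F(\tau)$ is a uniform order statistic, or is $0$ if $m=n$. Its variance is at most $1/(4n)$. For an independent copy $U'$,
$$\mathbb E[J(X)(1-J(X))]=\tfrac12\mathbb E|U-U'|\le n^{-1/2}.$$
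These types have $1-J>\eta$, so they contribute at most $\bar xn^{-1/2}/\eta$.

*Safe types $x\ge a$.* Apply Lemma 1 to their triples $(x,\psi(x),b)$, where $b>0$ is a best response. Where $\varphi(p)>0$, let $x_p\ge p$ be the infimum of the types in this group that have a best response of at least $p$. Then $\varphi(p)\ge(1-\eta)/x_p$. The contribution of the group is at most
$$\int_{\{\varphi>0\}}G(x_p)\,dp\le\int_{\{\varphi>0\}}\frac{R^*}{x_p}\,dp\le\frac{R^*}{1-\eta}.$$

*Safe types $x<(1-\eta)^2a$.* These exist only if $\beta<1$. Every type $x'\ge(1-\eta)a$ has $\psi(x')<\psi(x)$. If best responses $e$ of $x$ and $e'$ of $x'$ had $e'<e$, then
$$\psi(x)(e-e')\le\Pi(x,e)-\Pi(x,e')\le\Pi(x',e)-\Pi(x',e')\le\psi(x')(e-e'),$$
a contradiction. So all such rivals exert at least $e$, and they are admitted whenever $x$ is. Since $1-F((1-\eta)a)>\beta$, there are at least $K$ of them with probability $1-o(1)$.

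Optimality of $e$ implies $\Pi(x,e)=\Pi(x,e+)$. Thus, almost surely on admission, tie-breaking does not affect her prize. When $K$ rivals exert at least $e$, the worst tie-break gives her nothing, so her prize is zero. Hence $\Pi(x,e)=o(1)$, and by (1) this group contributes $o(1)$.

*The remaining types.* They contribute at most $\bar x\,[F(a)-F((1-\eta)^2a)]$.

Let $n\to\infty$ and then $\eta\to0$.

**Part 2.** Let $k\le K$ be the announced number of prizes. Put $\eta=n^{-1/3}$ and $c_k=F^{-1}(\min\{1,1-k/n+\eta\})$. On the event $\Delta_n<\eta$, for every $k\ge1$, fewer than $k$ contestants have ability above $c_k$. By (1), any effort above $c_k$ then wins.

Let $i$ deviate to an effort just above $c_k$ on the event $E_i=\{i\in S,\ x_i>c_k\}$, which she observes. This gives
$$\mathbb E[e_i;E_i]\le\mathbb E[c_k-x_i(1-v_i);E_i]+\bar x\Pr(\Delta_n\ge\eta)\le\mathbb E[c_kv_i;E_i]+\bar x\Pr(\Delta_n\ge\eta).$$
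Off $E_i$, (1) gives $\mathbb E[e_i;E_i^c]\le\mathbb E[c_kv_i;E_i^c]$. Summing over $i$, we get $\mathrm{TE}\le\mathbb E[kc_k]+o(1)$. Finally, $k/n\le G(c_k)+\eta$, so $kc_k\le n(R^*+\bar x\eta)$. ∎

### Proof of Theorem 5

**The strict inequalities.** The bound $A^*\le2R^*$ is immediate. Let $p^*$ maximize $R$. For $p\le p^*$ we have $R(p)\ge pG(p^*)$, so $A(p^*)\ge R^*$. Also $A(p^*)<2R^*$, since $R$ is continuous and $R(0)=0$. Hence $A'(p^*)=(2R^*-A(p^*))/p^*>0$, and so $A^*>R^*$.

The uniform density on $[0,c]$ has $W=A(c)$. The unique maximizer $h^*$ is strictly decreasing on $(a,\bar p)$, so it is not uniform. Therefore $A^*<L$. Moreover,
$$L=W(h^*)\le\mathbb E[\min\{X,\bar p\};X\ge a]<M(\bar x).$$

**The upper bound.** Rescale so that $\underline x=1$, and let $k=1+\ln H$. For any density $h$,
$$\int_0^x\min\{1,xh(p)\}\,dp\le\frac xk+x\int_{x/k}^xh(p)\,dp.$$
Therefore
$$W(h)\le\frac{M(\bar x)}k+\sup_{p>0}\mathbb E[X;\ \max\{p,a\}\le X\le kp].$$
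We have $M(\bar x)=R(1)+\int_1^HG\le R^*(1+\ln H)$. The expectation inside the supremum is at most $R(p)+\int_p^{kp}G\le R^*(1+\ln k)$. So $L\le R^*(2+\ln k)$.

**Tightness.** For the stated distribution, $R(p)=p$ on $[0,1]$ and $R(p)=(H-p)/(H-1)$ on $[1,H]$. Thus $R^*=1$ and $A(\sqrt H)\to2$.

The density of $F$ is at least $x^{-2}$. Take $h(p)=1/(k\max\{1,p\})$ on $[0,H]$, which integrates to one. Then
$$L\ge W(h)\ge\int_1^{H/k}\!\!\int_p^{kp}\frac{x}{kp}\cdot\frac{dx}{x^2}\,dp=\frac{\ln k}{k}\,(k-1-\ln k)\ge\ln\ln H-o(1).\qquad∎$$
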